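\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\allowdisplaybreaks[4]

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\Cse}{C^{\mathrm{se}}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Merging uncorrelated test martingales into an e-process:
  sharp bounds for symmetric functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk showed that a function that always merges $K$ uncorrelated test martingales
  into a test martingale is a multiaffine polynomial,
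  and that a symmetric one is a convex mixture
  of the normalized elementary symmetric polynomials $U_0,\dots,U_K$.
  For testing, however, it is enough for the merged process to be an e-process.
  This paper determines how much a symmetric function can gain from this weaker requirement.
  Every such function is dominated by $C\sqrt K$ times a convex mixture of the $U_n$,
  where $C$ is an absolute constant, and the order $\sqrt K$ cannot be improved.
  All these functions are dominated by the single polynomial $U_0+\dots+U_K$,
  and their pointwise maximum is the reciprocal of Gaffke's statistic.
  The last two statements remain true for symmetric functions merging sequential e-values.
  For that wider class the optimal factor in the first statement,
  previously claimed to be 1, lies between $K\ln2$ and $K+1$.
\end{abstract}

\section{Introduction}

A gambler who starts with one unit of money, never risks debt,
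and becomes rich at the odds implied by a null hypothesis
has collected evidence against that hypothesis.
His capital is a test martingale.
This way of testing is due to Ville \cite{Ville:1939}
and underlies game-theoretic probability \cite{Shafer/Vovk:2019}.
In multiple testing there are $K$ gamblers, and their capitals have to be merged.

Vovk \cite{Vovk:2024} considers gamblers who take turns,
so that their capitals are uncorrelated in the sense of Shafer \cite[Sect.~12.3]{Shafer:1996}.
His main result says that the only functions merging such capitals into a test martingale
are positive normalized multiaffine polynomials.
In the symmetric case, which is the one used in his testing procedures,
these are the convex mixtures of the normalized elementary symmetric polynomials $U_0,\dots,U_K$.
The proof depends on the martingale property being an equality.
Validity of a test only needs an inequality:
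the merged process should be an e-process.
So Vovk's result leaves open how much is lost by using polynomials.

In this paper we answer that question for symmetric functions and a fixed number $K$ of gamblers.
The loss is a factor of order $\sqrt K$ in the worst case (Theorem~\ref{thm:main}).
If one polynomial has to compete with all valid symmetric functions at once,
the loss is exactly $K+1$, and the best polynomial is the uniform mixture of the $U_n$
(Theorem~\ref{thm:universal}).
Both upper bounds extend to functions that are symmetric only within blocks of arguments;
with no symmetry the loss is exponential in $K$ (Corollary~\ref{cor:blocks}).
For symmetric functions merging sequential e-values
the loss is of order $K$ (Proposition~\ref{prop:se}),
which corrects Proposition~4 of \cite{Vovk:2024}.

Domination without any loss is known in two neighbouring settings.
Under arbitrary dependence, every symmetric function merging e-values
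is dominated by a mixture of $U_0$ and $U_1$ \cite[Theorem~3.2]{Vovk/Wang:2021};
see \cite{Wang:2025} for the asymmetric case and \cite{deHeide:2026} for processes.
Every function merging sequential e-values is dominated
by the final capital of a betting strategy \cite[Theorem~1]{Vovk/Wang:2024},
but that capital need be neither polynomial nor symmetric.
Dubey and Huo \cite{Dubey/Huo:2026} prove log-optimality and rate-optimality
of mixtures of the $U_n$ for independent streams of likelihood ratios;
our comparisons are pointwise and involve no alternative hypothesis.

The closest earlier inequality concerns Gaffke's statistic $G$ \cite{Gaffke:2005},
which Vlassis and Thomas \cite{Vlassis/Thomas:2026} proved to be a p-value
when its arguments are independent e-values.
Ming, Ramdas, Shen, Wang, and Waudby-Smith,
who introduced the test statistic $\max_nU_n$ in \cite{Ming/etal:2026a},
proved that $\max_nU_n\le1/G$ \cite[Theorem~2.3]{Ming/etal:2026b}.
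We will see that $1/G$ is the exact maximum of all valid symmetric functions,
and that it satisfies the reverse bound $1/G\le\sum_nU_n$.

\section{Merging uncorrelated test martingales}
\label{sec:definitions}

We work on a probability space with a filtration $(\FFF_n)_{n=0}^\infty$.
A \emph{test (super)martingale} is a nonnegative (super)martingale with initial value 1.
It is almost surely finite, and we ignore infinite values.
An \emph{e-process} is a nonnegative adapted process
whose expectation at every bounded stopping time is at most 1.
Processes $S^{(1)},\dots,S^{(K)}$ are \emph{uncorrelated}
if at each step $n$ only the process with an $\FFF_{n-1}$-measurable index $k_n$
is allowed to change.
We write $S_n:=(S^{(1)}_n,\dots,S^{(K)}_n)$,
and $\one$ stands for a vector of 1s of the appropriate length.

Let $F:[0,\infty)^K\to[0,\infty)$ be a Borel function.
Following \cite{Vovk:2024}, we call it a \emph{martingale merging function}
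if $F(S_n)$ is a test martingale for all uncorrelated test martingales
on all filtered probability spaces.
We call it an \emph{e-process merging function}
if, for the same inputs, $F(S_n)$ is an e-process.
No monotonicity or continuity is assumed.
A function \emph{dominates} another if it is at least as large everywhere.

The \emph{normalized elementary symmetric polynomials} (NESPs) are
\[
  U_n(s):=\binom Kn^{-1}\sum_{A\subseteq\{1,\dots,K\}:\left|A\right|=n}\ \prod_{k\in A}s_k,
  \qquad n=0,\dots,K.
\]
By \cite[Propositions~1 and~2]{Vovk:2024},
the martingale merging functions are the convex mixtures of the monomials $\prod_{k\in A}s_k$,
and the symmetric ones are the convex mixtures of NESPs.
An important example is
\begin{equation}\label{eq:M}
  M_\lambda(s):=\prod_{k=1}^K(1-\lambda+\lambda s_k)
  =\sum_{n=0}^K\binom Kn\lambda^n(1-\lambda)^{K-n}U_n(s),
  \qquad\lambda\in[0,1].
\end{equation}

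When we pass from martingales to e-processes,
being affine in each argument is replaced by being concave in each argument,
or \emph{separately concave}.
The next lemma is an instance of a standard correspondence
between martingales and separate concavity (cf.\ Aumann and Hart \cite{Aumann/Hart:1986}).
All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:concave}
  A Borel function $F\ge0$ is an e-process merging function if and only if
  it is dominated by a separately concave $H:[0,\infty)^K\to[0,\infty)$ with $H(\one)\le1$.
  We can choose $H$ invariant under all permutations of arguments that leave $F$ invariant.
  For any such $H$ and any uncorrelated test supermartingales, $H(S_n)$ is a supermartingale.
\end{lemma}

In particular, e-process merging functions can also be applied to uncorrelated test supermartingales.
Nonnegative random variables $E_1,\dots,E_K$ are \emph{sequential e-variables}
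if $\E(E_k\mid E_1,\dots,E_{k-1})\le1$ for all $k$,
and $F$ is an \emph{se-merging function}
if $\E F(E_1,\dots,E_K)\le1$ for all sequential e-variables \cite{Vovk/Wang:2024}.
Letting $S^{(k)}$ jump from 1 to $E_k$ at step $k$,
we see that every e-process merging function is an se-merging function.

Already for $K=2$ the new class contains functions that no martingale merging function dominates.
The function
\begin{equation}\label{eq:example}
  F(s_1,s_2):=\frac43\left(1-\left(1-\frac{s_1}2\right)^+\left(1-\frac{s_2}2\right)^+\right)
\end{equation}
is symmetric and separately concave, and $F(1,1)=1$.
At the point $(0,2)$ it equals $4/3$, whereas $U_0=U_1=1$ and $U_2=0$.
(Asymmetric polynomials do not help, since a polynomial dominating $F$ can be symmetrized.)

\section{Domination by a mixture of NESPs}

Let $C_K$ be the smallest constant such that
every symmetric e-process merging function of $K$ arguments
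is dominated by $C_K$ times some convex mixture of NESPs.
The following is our main result.

\begin{theorem}\label{thm:main}
  There is an absolute constant $C$ such that,
  for every $K$ and every symmetric e-process merging function $F$ of $K$ arguments,
  some probability measure $\pi$ on $[0,1]$ satisfies
  \[
    F(s)\le C\sqrt K\int M_\lambda(s)\,\pi(\mathrm d\lambda)
    \qquad\text{for all $s\in[0,\infty)^K$}.
  \]
  In particular, $C_K\le C\sqrt K$.
  On the other hand,
  \[
    \liminf_{K\to\infty}\frac{C_K}{\sqrt K}\ge\sqrt{\frac\pi8}.
  \]
\end{theorem}

The mixing measure is built from the values of $F$, or rather of its concave majorant $H$,
on the outcomes of finitely many coin-tossing experiments.
Each experiment estimates $\lambda$,
and an outcome $x$ contributes mass proportional to $H(x)$ near the resulting estimate.
The constant $C$ given by the proof is very large, and we have not tried to optimize it.
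For moderate $K$ the explicit bound $C_K\le K+1$ of the next section is better.

\section{One polynomial for all symmetric functions}

\emph{Gaffke's statistic} \cite{Gaffke:2005} can be written as
\[
  G(s):=\P\left(\sum_{k=1}^K(s_k-1)Z_k\le Z_0\right),
\]
where $Z_0,\dots,Z_K$ are independent exponential random variables with mean 1.
It is symmetric, continuous, and positive.

\begin{theorem}\label{thm:universal}
  Every symmetric se-merging function $F$,
  and so every symmetric e-process merging function, satisfies
  \begin{equation}\label{eq:chain}
    F\le\frac1G\le U_0+U_1+\dots+U_K.
  \end{equation}
  Both inequalities are optimal, in the following sense.
  \begin{itemize}
  \item[(a)]
    For each $s\in[0,\infty)^K$ there is a symmetric e-process merging function $F$
    with $F(s)=1/G(s)$.
  \item[(b)]
    Every multiaffine polynomial that dominates all NESPs dominates their sum.
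  \end{itemize}
\end{theorem}

Thus the least multiaffine polynomial dominating all symmetric martingale merging functions
already dominates all symmetric e-process merging functions.
By \eqref{eq:M}, it equals $(K+1)\bar U$, where
\begin{equation}\label{eq:uniform}
  \bar U:=\frac{U_0+\dots+U_K}{K+1}=\int_0^1M_\lambda\d\lambda.
\end{equation}
The special case $M_\lambda\le(K+1)\bar U$ of \eqref{eq:chain}
is the familiar bound for the uniform universal portfolio with two assets
\cite{Cover/Ordentlich:1996}.
Theorem~\ref{thm:universal} keeps the same factor against every symmetric se-merging function.

\section{Partial symmetry}

Suppose $\{1,\dots,K\}$ is partitioned into blocks of sizes $K_1,\dots,K_d$,
and write $s=(s^1,\dots,s^d)$ accordingly.
A function is \emph{block-symmetric} if it is invariant under permutations within each block.
The settings of Propositions~1 and~2 of \cite{Vovk:2024} correspond to $d=K$ and $d=1$.

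\begin{corollary}\label{cor:blocks}
  There are absolute constants $C,c>0$ for which the following holds for every partition.
  Every block-symmetric e-process merging function $F$ satisfies
  \[
    F(s)\le\prod_{j=1}^d(K_j+1)\bar U(s^j)
    \qquad\text{and}\qquad
    F\le C^d\sqrt{K_1\cdots K_d}\,P
  \]
  for some martingale merging function $P$.
  The factor in the second inequality cannot be made less than $c^d\sqrt{K_1\cdots K_d}$.
  If no symmetry is assumed, it cannot be made less than $(4/3)^{\lfloor K/2\rfloor}$.
\end{corollary}

\section{Comparison with merging sequential e-values}

Define $\Cse_K$ in the same way as $C_K$ but for symmetric se-merging functions
(which, as in \cite{Vovk/Wang:2024}, are not required to be increasing).
Proposition~4 in the March 2024 version of \cite{Vovk:2024} states that $\Cse_K=1$.
The function \eqref{eq:example} is a counterexample.
The argument in \cite{Vovk:2024} uses the symmetry of the dominating function
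provided by \cite[Theorem~1]{Vovk/Wang:2024},
and that function need not be symmetric.
(Propositions~1 and~2 of \cite{Vovk:2024} are not affected.)
The true order of $\Cse_K$ is linear.

\begin{proposition}\label{prop:se}
  For every $K$, we have $K\ln2\le\Cse_K\le K+1$.
\end{proposition}

The gap between $\sqrt K$ and $K$ has a simple source.
A sequential e-value is revealed once, whereas a martingale can be moved repeatedly.
The proof of Theorem~\ref{thm:main} moves some of the martingales twice.

\section{Consequences for multiple testing}

The procedures of \cite{Vovk:2024} use a family $F=(F_k)_{k=1}^K$ of symmetric merging functions,
$F_k$ having $k$ arguments; we set $F_0:=1$.
For a rejection set $R$, the evidence at time $n$
against $R$ containing exactly $j$ justified discoveries is measured by
\[
  D^R_F(j):=\min_{I\subseteq\{1,\dots,K\}:\left|R\setminus I\right|=j}
  F_{\left|I\right|}\left((S_n^{(i)})_{i\in I}\right).
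\]
These numbers are the entries of Vovk's discovery matrices.
Suppose each $F_k$ is a symmetric e-process merging function.
Applying our theorems to each term of the minimum gives
\[
  D^R_F(j)\le(K+1)D^R_{\bar U}(j)
  \qquad\text{and}\qquad
  D^R_F(j)\le C\sqrt K\,D^R_P(j)
\]
for all $R$, $j$, $n$, and all data,
where $P$ is a family of symmetric martingale merging functions depending only on $F$.

Theorem~\ref{thm:universal} also gives the cost of monitoring Gaffke's statistic
while the $K$ martingales are being run.

\begin{corollary}\label{cor:Gaffke}
  For uncorrelated test martingales $S^{(1)},\dots,S^{(K)}$ and $\alpha\in(0,1)$,
  \[
    \P(\exists n:G(S_n)\le\alpha)\le\frac{K\alpha}{1-\alpha}.
  \]
  For fixed $K$ and $\alpha\to0$, the supremum of the left-hand side
  over uncorrelated test martingales is $(K+o(1))\alpha$.
\end{corollary}

\section{Conclusion}

The following questions remain open.
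\begin{itemize}
\item
  We have found the orders of $C_K$ and $\Cse_K$ but not the constants.
  Do $C_K/\sqrt K$ and $\Cse_K/K$ converge, and to what limits?
\item
  The functions giving the lower bound in Proposition~\ref{prop:se} are not increasing.
  For increasing symmetric se-merging functions
  our results only place the order of the optimal factor between $\sqrt K$ and $K$.
\item
  Is there an explicit description of the admissible (i.e., undominated)
  symmetric e-process merging functions?
\item
  What replaces Corollary~\ref{cor:blocks} for other groups of permutations?
\end{itemize}

\appendix

\section{Proofs}
\label{app:proofs}

Theorem~\ref{thm:universal} is proved before Theorem~\ref{thm:main}, which depends on it.
We apply $G$, $M_\lambda$, and $\bar U$ to sequences of any length,
with value 1 on the empty sequence.
A \emph{fair move} replaces one coordinate of a point of $[0,\infty)^K$
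by a nonnegative random variable that takes at most two values and has that coordinate as its mean.

\subsection{Proof of Lemma~\ref{lem:concave}}

Let $F$ be an e-process merging function.
Define $H(x)\in[0,\infty]$ as the supremum of $\E F(X)$
over all $X$ obtained from $x$ by a bounded number of fair moves,
each chosen as a function of the earlier outcomes.
Then $H\ge F$, and $H$ has the symmetries of $F$.
Fair moves started at $\one$ produce uncorrelated test martingales, so $H(\one)\le1$.
Suppose $x'$ and $x''$ differ in one coordinate and $p\in(0,1)$.
Making a fair move to $x'$ or $x''$ and continuing arbitrarily from there shows that
\[
  H(px'+(1-p)x'')\ge pH(x')+(1-p)H(x'').
\]
Every point can be reached from $\one$ with positive probability by $K$ fair moves.
Hence $H$ is finite and separately concave.

Conversely, let $H\ge0$ be separately concave.
A nonnegative concave function on $[0,\infty)$ is increasing (in the wide sense),
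so $H$ is increasing in each argument.
It is Borel, being separately continuous on the relative interior of each face of the orthant.
For uncorrelated test supermartingales, apply the conditional Jensen inequality
in the $k$th argument on the event $\{k_n=k\}\in\FFF_{n-1}$, and then monotonicity.
This gives $\E(H(S_n)\mid\FFF_{n-1})\le H(S_{n-1})$.
If $F\le H$ and $H(\one)\le1$, optional stopping shows that $F(S_n)$ is an e-process.

\subsection{Proof of Theorem~\ref{thm:universal}}
\label{subsec:universal}

We start from three identities.
By the definition of $G$,
\begin{equation}\label{eq:base}
  G(r,1)=G(r),
  \qquad
  G(s)=
  \begin{cases}
    1&\text{if all $s_k\le1$}\\
    1/\prod_ks_k&\text{if all $s_k\ge1$}.
  \end{cases}
\end{equation}
Let $0\le a<1<b$, $p:=(b-1)/(b-a)$, and $q:=1-p$, so that $pa+qb=1$.
For independent standard exponential $Z$ and $Z'$, lack of memory shows that
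the distribution of $(b-1)Z+(a-1)Z'$ is the mixture
of those of $(b-1)Z$ and $(a-1)Z'$ with weights $p$ and $q$.
Therefore, for every sequence $r$,
\begin{equation}\label{eq:recursion}
  G(r,a,b)=pG(r,b)+qG(r,a).
\end{equation}
This is the recursion of the gladiator game of Kaminsky, Luks, and Nelson \cite{Kaminsky/etal:1984}.

\begin{lemma}\label{lem:hit}
  For every $s$ there are sequential e-variables such that
  $(E_1,\dots,E_K)$ is a permutation of $s$ with probability at least $G(s)$.
\end{lemma}

\begin{proof}
  If all $s_k\le1$, take $E_k:=s_k$.
  If all $s_k\ge1$, take independent $E_k\in\{0,s_k\}$ with mean 1.
  Otherwise $s$ is a permutation of some $(r,a,b)$ with $a<1<b$.
  Let $E_1\in\{a,b\}$ have mean 1,
  continue by induction with the target $(r,b)$ if $E_1=a$ and $(r,a)$ if $E_1=b$,
  and use \eqref{eq:recursion}.
\end{proof}

This proves the first inequality in \eqref{eq:chain}.
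By the Jensen argument above, it also shows that
\begin{equation}\label{eq:hit}
  H(\one)\ge G(s)H(s)
  \quad\text{for every symmetric separately concave $H\ge0$}.
\end{equation}

Part (a) of the theorem follows from the next lemma and Lemma~\ref{lem:concave},
with $F:=V_s/G(s)$.
The construction is a one-dimensional case of the growth model of Diaconis and Fulton
\cite{Diaconis/Fulton:1991}, and the symmetry of $V_s$ is their commutativity property,
whose standard proof we include.
A process with one site left empty was used for another purpose by Petrov \cite{Petrov:2015}.

\begin{lemma}\label{lem:V}
  For every $s$ there is a symmetric separately concave $V_s:[0,\infty)^K\to[0,1]$
  with $V_s(s)=1$ and $V_s(\one)=G(s)$.
\end{lemma}

\begin{proof}
  Put $K+1$ seats at the points $0,s_1,\dots,s_K$, counted with multiplicity.
  Given $x\in[0,\infty)^K$, release $K$ particles in turn from $x_1,\dots,x_K$.
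  A particle takes a free seat at its starting point if there is one.
  Failing that, if there are free seats on both sides,
  it makes a fair move to the nearest free seat on the left or the nearest on the right.
  If all free seats are on one side, it takes the nearest.
  Let $V_s(x)$ be the probability that the seat left free at the end is at 0.
  Clearly $V_s(s)=1$.

  \emph{Symmetry.}
  Let $\Sigma\subseteq[0,\infty)$ be a finite set of at least two sites
  containing 0 and all $s_k$ and $x_k$.
  Consider the nearest-neighbour walk on $\Sigma$ that makes a fair move from each interior site
  and is reflected at the two extreme sites.
  The rule above is the result of running this walk until it is first at a site with a free seat.
  Generate the walks by attaching to each site an independent infinite stack of IID steps.
  Place all $K$ particles at their starting points,
  and allow any site holding more particles than seats to \emph{fire},
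  that is, to send one particle away using the next step in its stack.
  Each order of release gives, almost surely, a finite sequence of allowed firings
  after which no site can fire.

  Suppose one such sequence fires each site $z$ exactly $f(z)$ times.
  No allowed sequence can exceed these numbers.
  Indeed, just before it first did so, at a site $z$ say,
  that site would have fired $f(z)$ times
  and would have received no more particles than in the first sequence;
  so it would not be allowed to fire.
  Hence all orders of release give the same numbers of firings and the same final configuration.

  \emph{Concavity.}
  By symmetry it suffices to consider $x_K$.
  The first $K-1$ particles leave two free seats, at random points $y\le y'$
  whose distribution does not depend on $x_K$.
  Given these, the probability that the last free seat is at 0
  equals $0$ if $y>0$, equals $1$ if $y'=0$, and equals $\min(x_K/y',1)$ if $y=0<y'$.
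  All three functions of $x_K$ are concave.

  \emph{Value at $\one$.}
  We use induction on $K$.
  If some $s_k=1$, the first particle takes that seat.
  If all $s_k<1$, the seats are filled from the right, and $V_s(\one)=1$.
  If all $s_k>1$, every particle has to avoid 0, which has probability $1/\prod_ks_k$.
  In the remaining case the first particle makes a fair move
  to the nearest coordinates $a<1<b$ of $s$.
  In all cases $V_s(\one)=G(s)$ follows from \eqref{eq:base} and \eqref{eq:recursion}.
\end{proof}

The second inequality in \eqref{eq:chain} is the following lemma, in view of \eqref{eq:uniform}.

\begin{lemma}\label{lem:sum}
  For all $s\in[0,\infty)^K$, we have $(K+1)\bar U(s)G(s)\ge1$.
\end{lemma}

\begin{proof}
  We use induction on $K$.
  If all $s_k\le1$ or all $s_k\ge1$, the claim follows from \eqref{eq:base}
  and $(K+1)\bar U\ge\max(U_0,U_K)$.
  Deleting a coordinate equal to 1 changes neither $G$ nor $\bar U$.
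  So we may assume that no coordinate equals 1 and that $s=(r,a,b)$,
  where $a$ is the largest coordinate below 1 and $b$ is the smallest coordinate above 1.
  Set
  \[
    u:=1-a,\quad v:=b-1,\quad
    w(\lambda):=(1-u\lambda)(1+v\lambda),\quad
    R(\lambda):=M_\lambda(r).
  \]
  Regard $\lambda$ as a random variable with density $R/\bar U(r)$ on $(0,1)$,
  and let $\bar\lambda$ be its mean.
  Then $\bar U(r,a)$, $\bar U(r,b)$, and $\bar U(s)$ are equal to $\bar U(r)$ times
  $1-u\bar\lambda$, $1+v\bar\lambda$, and $\E w(\lambda)$, respectively.
  By \eqref{eq:recursion}, where $p=v/(u+v)$, and the inductive hypothesis,
  \[
    G(s)\ge\frac1{K\bar U(r)}\left(\frac p{1+v\bar\lambda}+\frac q{1-u\bar\lambda}\right)
    =\frac1{K\bar U(r)w(\bar\lambda)}.
  \]
  It remains to prove $(K+1)\E w(\lambda)\ge Kw(\bar\lambda)$.
  As $w(\bar\lambda)=\E w(\lambda)+uv\Var\lambda$, this is equivalent to
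  \begin{equation}\label{eq:variance}
    \E w(\lambda)\ge Kuv\Var\lambda.
  \end{equation}

  The $K-2$ roots of $R$ are $z_j:=1/(1-r_j)$.
  By the choice of $a$ and $b$ they lie in $[-1/v,0)\cup[1,1/u]$, so that $w(z_j)\ge0$.
  On $(0,1)$ define
  \[
    \psi(\lambda):=\frac{(wR)'(\lambda)}{R(\lambda)}
    =w'(\lambda)+\sum_{j=1}^{K-2}
    \left(\frac{w(z_j)}{\lambda-z_j}+w'(z_j)-uv(\lambda-z_j)\right).
  \]
  Since $w''=-2uv$, we have $\psi'\le-Kuv$.
  The polynomial $(\lambda-\bar\lambda)w(\lambda)R(\lambda)$
  is nonpositive at 0 and nonnegative at 1.
  Integrating its derivative over $(0,1)$ and dividing by $\bar U(r)$, we obtain
  \begin{align*}
    0&\le\E w(\lambda)+\E\left((\lambda-\bar\lambda)\psi(\lambda)\right)\\
    &=\E w(\lambda)+\E\left((\lambda-\bar\lambda)(\psi(\lambda)-\psi(\bar\lambda))\right)
    \le\E w(\lambda)-Kuv\Var\lambda.
  \end{align*}
  This is \eqref{eq:variance}.
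\end{proof}

Finally, let a multiaffine polynomial dominate all NESPs, and let $\left|A\right|=n$.
Set the variables outside $A$ to 0 and those in $A$ to a common value tending to $\infty$.
Comparison with $U_n$ shows that the coefficient of $\prod_{k\in A}s_k$ is at least $1/\binom Kn$.
This proves part (b).

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}
\label{subsec:lower}

By Theorem~\ref{thm:universal}(a),
\begin{equation}\label{eq:RK}
  C_K\ge R_K:=\sup_s\frac1{G(s)\max_nU_n(s)}.
\end{equation}
Suppose $s$ has $i\ge1$ coordinates equal to $b>1$, $j$ coordinates equal to 0,
and all others equal to 1.
Then $G(s)$ is the probability that a beta variable with parameters $(i,j+1)$ is at most $1/b$, and so
\begin{equation}\label{eq:beta}
  G(s)\sim\binom{i+j}ib^{-i}
  \qquad(b\to\infty).
\end{equation}
This is also true for $i=0$.
Take $i=j=\lfloor K/4\rfloor$.
As $b\to\infty$,
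\[
  b^{-i}U_n(s)\to\frac{\binom{K-2i}{n-i}}{\binom Kn}
  =\frac{(K-2i)!}{K!}\prod_{l=0}^{i-1}(n-l)(K-n-l).
\]
The limit vanishes unless $i\le n\le K-i$,
and each factor $(n-l)(K-n-l)$ is largest at $n=\lfloor K/2\rfloor$.
Therefore,
\[
  R_K\ge\frac{\binom K{\lfloor K/2\rfloor}}{\binom{2i}i\binom{K-2i}{\lfloor K/2\rfloor-i}}
  \sim\sqrt{\frac{\pi K}8}
  \qquad(K\to\infty),
\]
where we used $\binom l{\lfloor l/2\rfloor}\sim2^l\sqrt{2/(\pi l)}$.

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

For $\lambda\in(0,1)$ and $x\ge0$ put
\begin{equation}\label{eq:t}
  \ell_\lambda(x):=1-\lambda+\lambda x,
  \qquad
  t_\lambda(x):=\frac{\lambda(1-\lambda)(x-1)}{\ell_\lambda(x)}
  =\frac{x-1}{1/\lambda+x/(1-\lambda)}.
\end{equation}
The function $t_\lambda$ is continuous, vanishes at 1,
and increases strictly from $-\lambda$ towards $1-\lambda$.
For a sequence $r$ set
\[
  \mu_\lambda(r):=1-2\lambda+\sum_kt_\lambda(r_k),
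  \qquad
  J_\lambda(r):=\lambda^2+(1-\lambda)^2+\sum_kt_\lambda(r_k)^2.
\]

We first estimate $G$ by exponential tilting.
We need two facts about a random variable $Y$ with mean 0, variance 1,
and a log-concave density $g$:
we have $g\le1$, and both $\P(Y\ge0)$ and $\P(Y\le0)$ are at least $1/e$
\cite[Lemmas~5.5 and~5.4]{Lovasz/Vempala:2007}.
(The second is a form of Gr\"unbaum's theorem,
which was also applied to Gaffke's statistic in \cite{Fu/etal:2026}.)

\begin{lemma}\label{lem:tilt}
  If $\left|\mu_\lambda(r)\right|\le\sqrt{J_\lambda(r)}/10$,
  then $G(r)M_\lambda(r)\ge1/\bigl(20\sqrt{J_\lambda(r)}\bigr)$.
\end{lemma}

\begin{proof}
  With $T:=\sum_k(r_k-1)Z_k$ we have $G(r)=\E\min(1,e^{-T})$.
  Under the probability measure with density $M_\lambda(r)e^{-\lambda T}$,
  the $Z_k$ are independent and exponential with means $1/\ell_\lambda(r_k)$.
  Hence
  \[
    G(r)M_\lambda(r)=\E h\left(\sum_kt_\lambda(r_k)Z_k\right),
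    \qquad
    h(y):=\min\left(e^{y/(1-\lambda)},e^{-y/\lambda}\right).
  \]
  Now $h$ is the density of $\lambda Z'-(1-\lambda)Z''$,
  for two further independent standard exponential variables.
  So $G(r)M_\lambda(r)$ is the value at 0 of the continuous density of
  \[
    \sum_kt_\lambda(r_k)Z_k-\lambda Z'+(1-\lambda)Z''.
  \]
  This variable has mean $\mu_\lambda(r)$ and variance $J_\lambda(r)$,
  and its density is log-concave as a convolution of log-concave densities.
  Let $Y$ be its standardization and $g$ the density of $Y$.
  By the two facts above and Chebyshev's inequality,
  \[
    \P(0.1\le Y\le3)\ge1/e-1/10-1/9>0.15.
  \]
  So $g\ge1/20$ at some point of $[0.1,3]$ and, likewise, at some point of $[-3,-0.1]$.
  By log-concavity $g\ge1/20$ on $[-0.1,0.1]$, which gives the claim.
\end{proof}

By Lemma~\ref{lem:concave}, the upper bound in Theorem~\ref{thm:main} follows from the next lemma.
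Its linearity in $H$ will be used again for Corollary~\ref{cor:blocks}.

\begin{lemma}\label{lem:linear}
  There is an absolute constant $C$ with the following property.
  For every $K$ there are a finite set $\XXX\subseteq[0,\infty)^K$
  and polynomials $P_x=\int M_\theta\,\nu_x(\mathrm d\theta)$, $x\in\XXX$,
  where the $\nu_x$ are finite measures on $[0,1]$,
  such that every symmetric separately concave $H\ge0$ satisfies
  \[
    H\le\sum_{x\in\XXX}H(x)P_x
    \qquad\text{and}\qquad
    \sum_{x\in\XXX}H(x)P_x(\one)\le C\sqrt K\,H(\one).
  \]
\end{lemma}

\begin{proof}
  By \eqref{eq:hit} and Lemma~\ref{lem:sum}, $H\le H(\one)(K+1)\bar U$.
  So we may assume that $K$ exceeds a large absolute constant.
  We will split $[0,\infty)^K$ into finitely many parts, independently of $H$,
  bound $H$ on each part by an expression of the required form, and add the bounds.

  \medskip\noindent\emph{Step 1: the parameters of a point.}
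  Given $s$, let $\lambda\in(0,1)$ maximize $\lambda(1-\lambda)M_\lambda(s)$.
  The first-order condition is $\mu_\lambda(s)=0$.
  Write $\kappa:=\lambda(1-\lambda)$, $J:=J_\lambda(s)$,
  $t_k:=t_\lambda(s_k)$ for $k=1,\dots,K$, $t_0:=-\lambda$, and $t_{K+1}:=1-\lambda$.
  The numbers $t_0,\dots,t_{K+1}$ lie in $[-\lambda,1-\lambda]$,
  their sum is 0, and the sum of their squares is $J$.
  Let $L$ be the sum of the positive ones, so that the negative ones sum to $-L$.
  Then
  \begin{equation}\label{eq:J}
    J\le(1-\lambda)L+\lambda L=L,
    \qquad
    J\le(K+2)\kappa\le3K\kappa<K;
  \end{equation}
  the second bound comes from summing $(t_k+\lambda)(1-\lambda-t_k)\ge0$.

  Let $W$ be the interval of length $\kappa/\sqrt J$ centred at $\lambda$.
  For $\theta\in W$ and $y:=(\theta-\lambda)/\kappa$
  we have $\left|yt_k\right|\le1/2$ for $k=0,\dots,K+1$.
  Since $\theta/\lambda=1+yt_{K+1}$ and $(1-\theta)/(1-\lambda)=1+yt_0$,
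  it follows that $W\subseteq(0,1)$ and $\theta(1-\theta)\le3\kappa$.
  Using $\ln(1+z)\ge z-z^2$ for $\left|z\right|\le1/2$
  and $\left|1-2\lambda\right|\le\sqrt J$, we get
  \[
    \ln\frac{M_\theta(s)}{M_\lambda(s)}=\sum_{k=1}^K\ln(1+yt_k)
    \ge-y(1-2\lambda)-y^2J\ge-1.
  \]
  Consequently,
  \begin{equation}\label{eq:window}
    \int_WM_\theta(s)\d\theta\ge\frac{\kappa}{3\sqrt J}M_\lambda(s).
  \end{equation}

  \medskip\noindent\emph{Step 2: points with $J\le K^{1/4}$.}
  Put $\phi(\theta):=\min\bigl(K,K^{1/4}/(\theta(1-\theta))\bigr)$.
  For such points, Step~1 gives $J/\kappa\le3\phi(\theta)$ for all $\theta\in W$.
  By \eqref{eq:hit}, Lemma~\ref{lem:tilt}, and \eqref{eq:window},
  \begin{equation}\label{eq:small}
    H(s)\le20\sqrt J\,M_\lambda(s)H(\one)
    \le180\,H(\one)\int_0^1\phi(\theta)M_\theta(s)\d\theta.
  \end{equation}
  Here $\int_0^1\phi\le2+2K^{1/4}\ln K=O(\sqrt K)$.

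  \medskip\noindent\emph{Step 3: the types of the remaining points.}
  From now on $J>K^{1/4}\ge4$.
  Define the integer $N$ and the number $J_0:=2^{-N}K$ by $J_0<J\le2J_0$;
  then $1\le N\le1+\log_2K$.
  Call an index $k$ \emph{large} if $1\le k\le K$ and $\left|t_k\right|>2^{-N-2}$.
  The other indices, including $0$ and $K+1$, contribute at most $J_0/4+1\le J/2$
  to $\sum\left|t_k\right|$, and hence also to $\sum t_k^2$.

  Divide the large indices into classes according to the sign of $t_k$
  and the \emph{scale} $\delta\in\{2^{-1},\dots,2^{-N-2}\}$
  for which $\delta<\left|t_k\right|\le2\delta$.
  There are at most $N+2\le3N$ classes of each sign.
  So some class, of scale $\delta$ say, has $\sum t_k^2\ge J/(12N)$
  and therefore $\sum\left|t_k\right|\ge J/(24N\delta)$.
  In particular, $L\ge J/(24N\delta)$.
  The large indices of the opposite sign have $\sum\left|t_k\right|\ge L-J/2\ge L/2$,
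  so one of their classes has $\sum\left|t_k\right|\ge J/(144N^2\delta)$.
  We have found a positive class $A_+$ and a negative class $A_-$,
  of scales $\delta_+$ and $\delta_-$, such that
  \begin{equation}\label{eq:mass}
    \sum_{k\in A_\pm}\left|t_k\right|\ge\Lambda:=\frac{J_0}{144N^2\max(\delta_+,\delta_-)}.
  \end{equation}
  Fix such a choice for each $s$, and define the \emph{type} of $s$ to be
  \[
    \left(N,\delta_+,\delta_-,\lfloor\log_2\lambda\rfloor,\lfloor\log_2(1-\lambda)\rfloor\right).
  \]
  By \eqref{eq:J}, both $\lambda$ and $1-\lambda$ are at least $\kappa>2^{-N-2}$.
  So there are at most $(N+2)^4$ types with a given $N$.

  \medskip\noindent\emph{Step 4: one experiment for each type.}
  Fix a type that occurs and one point of this type,
  and let $\lambda_0$ and $\kappa_0$ be the values of $\lambda$ and $\kappa$ for that point.
  Its classes $A_\pm$ are non-empty, so by continuity there are $0\le a<1<b$ with
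  $t_{\lambda_0}(a)=-\delta_-/2$ and $t_{\lambda_0}(b)=\delta_+/2$.
  Set
  \[
    \eta:=10^{-4},\qquad
    m:=\left\lfloor\frac{\eta J_0}{N^2\delta_+\delta_-}\right\rfloor,\qquad
    \rho:=\frac{10^4N\kappa_0}{\sqrt{J_0}}.
  \]
  As $K$ is large, $J_0\ge K^{1/4}/2$, and $N\le1+\log_2K$, we have $\eta J_0/N^2\ge1$.
  Hence $m\ge1$ and
  \begin{equation}\label{eq:m}
    \frac{\eta J_0}{2N^2}\le m\delta_+\delta_-\le\frac{\eta J_0}{N^2}.
  \end{equation}
  By \eqref{eq:mass}, the class of the smaller scale
  has at least $J_0/(288N^2\delta_+\delta_-)$ elements, and so $m\le K$.
  Let $X_1,\dots,X_m$ be IID with values in $\{a,b\}$ and mean 1.
  Define $X:=(X_1,\dots,X_m,\one)\in[0,\infty)^K$ and
  \[
    \hat\lambda:=\frac{\sum_{i=1}^m(X_i-1)}{m(1-a)(b-1)},
    \qquad
    B_X(\cdot):=\int_{[0,1]\cap[\hat\lambda-\rho,\hat\lambda+\rho]}M_\theta(\cdot)\d\theta.
  \]
  All these objects depend only on the type.
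  We will prove that every $s$ of this type satisfies
  \begin{equation}\label{eq:type}
    H(s)\le\frac{960J_0}{\kappa_0}\,\E\left(H(X)B_X(s)\right).
  \end{equation}

  Fix such an $s$, with its own $\lambda$, $\kappa$, $J$, $W$, and $A_\pm$.
  The ratios $\lambda/\lambda_0$ and $(1-\lambda)/(1-\lambda_0)$ lie in $[1/2,2]$.
  Thus $\kappa/\kappa_0\in[1/4,4]$ and, by the last expression in \eqref{eq:t},
  \begin{equation}\label{eq:ab}
    \delta_-/4\le-t_\lambda(a)\le\delta_-,
    \qquad
    \delta_+/4\le t_\lambda(b)\le\delta_+.
  \end{equation}
  In particular, $s_k<a$ for $k\in A_-$ and $s_k>b$ for $k\in A_+$.

  \medskip\noindent\emph{Step 5: steering the outcome towards $s$.}
  Write the values $s_k$, $k\in A_-$, in a list,
  and extend the list indefinitely by \emph{dummy} copies of its last entry.
  Do the same for $A_+$.
  For $i=1,\dots,m$ in turn, let $a_i$ and $b_i$ be the first unused entries of the two lists,
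  make a fair move from $X_i$ to $Y_i\in\{a_i,b_i\}$ using fresh randomness,
  and mark the chosen entry as used.
  This is possible since $a_i<a<b<b_i$.
  Write $Y:=(Y_1,\dots,Y_m)$.
  By separate concavity and multiaffinity, respectively,
  \begin{equation}\label{eq:steer}
    \E(H(Y,\one)\mid X)\le H(X),
    \qquad
    \E(M_\lambda(Y)\mid X)=M_\lambda(X).
  \end{equation}
  Let $Q$ be the probability measure with density $M_\lambda(Y)$ with respect to $\P$.

  By \eqref{eq:steer}, under $Q$ the $X_i$ are IID,
  with their original distribution reweighted by $\ell_\lambda$.
  So $\E_Q(X_i-1)=\lambda(1-a)(b-1)$
  and $\Var_QX_i=(1-a)(b-1)\ell_\lambda(a)\ell_\lambda(b)$.
  Hence $\E_Q\hat\lambda=\lambda$ and, by \eqref{eq:ab} and \eqref{eq:m},
  \begin{equation}\label{eq:estimator}
    \Var_Q\hat\lambda=\frac{\kappa^2}{m\left|t_\lambda(a)\right|t_\lambda(b)}
    \le\frac{512N^2\kappa_0^2}{\eta J_0}\le\frac{\rho^2}{16}.
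  \end{equation}

  Under $\P$, the variable $X_i$ is independent of $Y_1,\dots,Y_{i-1}$,
  and so $\E(Y_i\mid Y_1,\dots,Y_{i-1})=1$.
  It follows that passing to $Q$ reweights the conditional distribution of $Y_i$
  given $Y_1,\dots,Y_{i-1}$ by $\ell_\lambda$.
  By \eqref{eq:t}, the variables $\xi_i:=t_\lambda(Y_i)$
  are therefore martingale differences under $Q$ for the filtration generated by the $Y_i$.
  Conditionally on the past, $\xi_i$ takes two values $-u$ and $v$
  with $0<u\le2\delta_-$ and $0<v\le2\delta_+$.
  Its conditional second moment is $uv\le4\delta_+\delta_-$,
  and its conditional mean absolute value is $2uv/(u+v)\le4\min(\delta_+,\delta_-)$.
  By \eqref{eq:m},
  \begin{equation}\label{eq:moments}
    \E_Q\Bigl(\sum_i\xi_i\Bigr)^2=\E_Q\sum_i\xi_i^2\le4\eta J,
    \qquad
    \E_Q\sum_i\left|\xi_i\right|\le576\eta\Lambda.
  \end{equation}
  Let $\Omega_1$ be the event $|\hat\lambda-\lambda|\le\rho/2$, and let $\Omega_2$ be the event
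  \[
    \sum_i\left|\xi_i\right|\le\Lambda,\qquad
    \sum_i\xi_i^2\le\frac J2,\qquad
    \Bigl|\sum_i\xi_i\Bigr|\le\frac{\sqrt J}{20}.
  \]
  Markov's inequality applied to \eqref{eq:estimator} and \eqref{eq:moments} gives
  \[
    Q(\Omega_1\cap\Omega_2)\ge1-\tfrac14-(576+8+1600)\eta\ge\tfrac12.
  \]

  On $\Omega_2$ no dummy entry is used,
  since using one would make $\sum_i\left|\xi_i\right|>\Lambda$ by \eqref{eq:mass}.
  So on $\Omega_2$ the point $s$ is a permutation of $(Y,r)$ for some sequence $r$, and
  \[
    \mu_\lambda(r)=-\sum_i\xi_i,
    \qquad
    J_\lambda(r)=J-\sum_i\xi_i^2\in[J/2,J].
  \]
  Lemma~\ref{lem:tilt} thus applies to $r$.
  Combining it with \eqref{eq:hit} for the function $H(Y,\cdot)$, we obtain, on $\Omega_2$,
  \[
    H(Y,\one)\ge G(r)H(s)\ge\frac{H(s)}{20\sqrt J\,M_\lambda(r)}
    =\frac{H(s)M_\lambda(Y)}{20\sqrt J\,M_\lambda(s)}.
  \]
  The event $\Omega_1$ is determined by $X$, so \eqref{eq:steer} yields
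  \[
    \E\left(H(X)1_{\Omega_1}\right)
    \ge\E\left(H(Y,\one)1_{\Omega_1\cap\Omega_2}\right)
    \ge\frac{H(s)\,Q(\Omega_1\cap\Omega_2)}{20\sqrt J\,M_\lambda(s)}
    \ge\frac{H(s)}{40\sqrt J\,M_\lambda(s)}.
  \]
  Since $\kappa/\sqrt J\le\rho$, on $\Omega_1$ the domain of integration in $B_X$ contains $W$.
  By \eqref{eq:window},
  \[
    \E\left(H(X)B_X(s)\right)\ge\frac{\kappa H(s)}{120J}\ge\frac{\kappa_0H(s)}{960J_0},
  \]
  which is \eqref{eq:type}.

  \medskip\noindent\emph{Step 6: summing over the types.}
  Add the right-hand side of \eqref{eq:small} to those of \eqref{eq:type} for all types.
  There are finitely many types and each $X$ takes finitely many values,
  so the sum has the form $\sum_{x\in\XXX}H(x)P_x(s)$ with $\XXX$ and $P_x$ independent of $H$.
  It dominates $H$.
  We have $B_X(\one)\le2\rho$ and $\E H(X)\le H(\one)$,
  so at $s=\one$ the right-hand side of \eqref{eq:type}
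  is at most $2\cdot10^7N\sqrt{J_0}\,H(\one)$.
  The value of the whole sum at $\one$ is therefore at most
  \[
    \left(180\int_0^1\phi+2\cdot10^7\sqrt K\sum_{N=1}^\infty(N+2)^4N2^{-N/2}\right)H(\one)
    \le C\sqrt K\,H(\one).
    \qedhere
  \]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:blocks}}

Let $H\ge F$ be the block-symmetric function from Lemma~\ref{lem:concave}.
Applying \eqref{eq:hit} and Lemma~\ref{lem:sum} to one block at a time,
with the other blocks fixed, gives the first inequality.
Applying the first inequality of Lemma~\ref{lem:linear} in the same way gives
\[
  H(s)\le\sum_{x^1,\dots,x^d}H(x^1,\dots,x^d)\prod_{j=1}^dP_{x^j}(s^j),
\]
where for each block we use the set $\XXX$ and the polynomials corresponding to its size.
The right-hand side is a multiaffine polynomial with nonnegative coefficients.
By the second inequality of Lemma~\ref{lem:linear}, again applied block by block,
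its value at $\one$ is at most $C^d\sqrt{K_1\cdots K_d}$.

For the lower bounds, fix $s$ and let $F(x):=\prod_jV_{s^j}(x^j)/G(s^j)$.
This function is block-symmetric and separately concave, and $F(\one)=1$.
Suppose $F\le\gamma P$ for a martingale merging function $P$.
Averaging over the permutations within blocks,
we may assume that $P$ is a convex mixture of products $\prod_jU_{n_j}(x^j)$.
Evaluating at $s$ and taking the supremum over $s$,
we see that a factor $\gamma$ that works for all block-symmetric $F$
is at least $\prod_jR_{K_j}$, with $R_K$ as in \eqref{eq:RK}.
We have $R_K\ge1$ (take $s=\one$),
so Sect.~\ref{subsec:lower} gives $R_K\ge c\sqrt K$ for all $K$ and an absolute $c>0$.
Moreover $G(0,2)=3/4$, so $R_2\ge4/3$.
The last statement follows by taking $\lfloor K/2\rfloor$ blocks of size 2.

\subsection{Proof of Proposition~\ref{prop:se}}

The upper bound is contained in Theorem~\ref{thm:universal}.
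For the lower bound we use a function whose first argument identifies
the only point, up to permutations, at which it can be non-zero.

Let $0<\epsilon<1/K$ and $b>1$.
For $m=0,\dots,K$, let $s^{[m]}$ have $m$ coordinates equal to $b+m$
and $K-m$ coordinates equal to $m\epsilon$.
No value occurs in two of these vectors.
Write $s^{[m]}\setminus x$ for $s^{[m]}$ with one occurrence of $x$ deleted, and set
\[
  f_m:=\min_x\frac{1+x}{2G(s^{[m]}\setminus x)},
\]
where $x$ ranges over the coordinates of $s^{[m]}$.
Let $F:=f_m$ on the permutations of $s^{[m]}$, for each $m$, and $F:=0$ elsewhere.

Let $E_1,\dots,E_K$ be sequential e-variables, and let $x$ occur in $s^{[m]}$.
Given $E_1=x$, the probability that $(E_2,\dots,E_K)$ is a permutation of $r:=s^{[m]}\setminus x$
is at most the conditional expectation of $V_r(E_2,\dots,E_K)$.
By Jensen's inequality and monotonicity, this is at most $V_r(\one)=G(r)$.
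Hence $\E(F(E_1,\dots,E_K)\mid E_1)\le(1+E_1)/2$,
and $F$ is a symmetric se-merging function.

There are therefore $\gamma_0,\dots,\gamma_K\ge0$ with sum $\Cse_K$ such that
\begin{equation}\label{eq:gamma}
  f_m\le\sum_{n=0}^K\gamma_nU_n(s^{[m]}),\qquad m=0,\dots,K.
\end{equation}
By continuity and compactness, such $\gamma_n$ also exist for $\epsilon=0$.
Take $\epsilon=0$ and let $b\to\infty$.
Then $U_m(s^{[m]})\sim b^m/\binom Km$, and $U_n(s^{[m]})=o(b^m)$ for $n\ne m$.
By \eqref{eq:beta},
\[
  f_m\sim\frac{b^m}{2\max\left(\binom{K-1}{m-1},\binom{K-1}m\right)}
  =\frac K{2\max(m,K-m)}\,\frac{b^m}{\binom Km}.
\]
Passing to a limit point of the coefficients in \eqref{eq:gamma}, we obtain
\[
  \Cse_K\ge K\sum_{m=0}^K\frac1{2\max(m,K-m)}.
\]
The last sum is $\sum_{j=h}^{2h-1}1/j$ if $K=2h-1$,
and $1/(2h)+\sum_{j=h+1}^{2h}1/j$, which is the same number, if $K=2h$.
It is at least $\int_h^{2h}\mathrm dx/x=\ln2$.

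\subsection{Proof of Corollary~\ref{cor:Gaffke}}

If $G(S_n)\le\alpha$, then by \eqref{eq:chain}
the test martingale $(U_1+\dots+U_K)(S_n)/K$ is at least $(1-\alpha)/(K\alpha)$.
The upper bound follows from Ville's inequality.

For $m=1,\dots,K$, choose $b_m>1$ so that $G=\alpha$
at the vector with $m$ coordinates $b_m$ and $K-m$ coordinates 0.
By \eqref{eq:beta}, $\binom Kmb_m^{-m}\sim\alpha$ as $\alpha\to0$.
In particular, $b_m/b_{m'}\to0$ for $m'<m$, and $b_K<\dots<b_1$ for small $\alpha$.
Run rounds $m=K,K-1,\dots,1$.
In round $m$, make independent fair moves, one at a time,
taking each non-zero martingale to 0 or $b_m$.
After this round the $K$ values are IID on $\{0,b_m\}$ with mean 1.
Let $A_m$ be the event that exactly $m$ of them are non-zero.
Then $G=\alpha$ at that moment on $A_m$, and $\P(A_m)\sim\alpha$.
For $m'<m$ we have $\P(A_{m'}\mid A_m)\le mb_m/b_{m'}\to0$.
Hence $\P(A_1\cup\dots\cup A_K)=(K+o(1))\alpha$.

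\end{document}
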